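# The moment threshold of a Gaussian tensor and perfect hiding of a Rademacher spike

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the off-diagonal entries of a symmetric Gaussian $p$-tensor, with $p\ge3$ fixed and dimension $N\to\infty$. Chen proved that an added Rademacher spike can be neither detected nor weakly recovered below a critical signal-to-noise ratio $\beta_p$. We determine how far these conclusions can be made exact. Our main result is that, with high probability, the linearized posterior has exactly the same moments up to order $2p-3$ as a probability measure on the hypercube. This holds for all signal-to-noise ratios below a threshold $\beta_p^*>\beta_p$ given by the ground state energy of the pure $p$-spin model. Neither $\beta_p^*$ nor $2p-3$ can be increased in this statement. Consequently, if the noise is centered but may depend on the spike, any spike of strength below $\beta_p^*$ can be hidden perfectly: the observation is exactly pure noise in law, and it is independent of any $p-1$ coordinates of the spike. The same method shows that the product of the nuclear and injective norms of a Gaussian tensor of fixed order $p\geq3$ is asymptotic to its squared Euclidean norm, which is false for matrices.

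## 1 Introduction

A rank-one spike in Gaussian noise is invisible when pure noise can pass for a spiked observation. For matrices this never quite happens. Even below the spectral threshold, the total variation distance between the spiked and unspiked matrices has a positive limit [1], [7, Remark 1].

Tensors of order $p\ge3$ behave differently. For the model $W+\beta u^{\otimes p}$ of Montanari and Richard [17], Lesieur et al. [16] located the threshold $\beta_p$ for weak recovery. Perry, Wein, and Bandeira [21] proved indistinguishability on a smaller range. Chen [7] closed the gap for the Rademacher prior. He showed that the total variation distance vanishes and weak recovery is impossible for all $\beta<\beta_p$, and he identified $\beta_p$ with the critical inverse temperature of the Ising pure $p$-spin model. Other priors were treated in [9, 13].

By Chen's theorem, for $\beta<\beta_p$ pure noise comes with a credible distribution of spikes. It is the Gibbs measure, with density proportional to $\exp(\beta H)$, where $H$ is the Hamiltonian defined by the noise. We ask how uninformative such a distribution can be, and how strong its spikes can be. The ideal is the linearization $1+\beta H$, which is also the first-order term of pseudo-calibration [4]. If only off-diagonal entries are kept, its moments of order $p$ are proportional to the entries of the tensor and all its other moments vanish. However, it is negative on about half of the hypercube.

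We prove that, with high probability, some probability measure nevertheless has exactly these moments up to order $2p-3$. This holds until the energy that it would require exceeds the maximum of $H$, which happens at a value $\beta_p^*>\beta_p$. At order $2p-2$ the statement fails already below $\beta_p$. We then allow the noise to depend on the spike, in the spirit of quiet planting [15], and obtain exact versions of both conclusions of Chen's theorem. Below $\beta_p$ they require only a vanishing change of the model in total variation. Between $\beta_p$ and $\beta_p^*$ they cost a relative entropy of order $N$, whose constant we compute. Above $\beta_p^*$ they are impossible.

Our construction starts from a Gibbs measure at an arbitrary temperature and averages it over a small perturbation of the disorder. We show that two samples from the averaged measure have overlap of order $N^{-1/2}$. This is the scale that [7] obtained for the Gibbs measure itself at high temperature. The proof alternates Chatterjee's interpolation inequality for disorder chaos [6] with a differential inequality modeled on Latała's argument [23, Section 1.4]. The first step loses in the exponent, and the second recovers the loss because $p>2$. It follows that the low moments of the averaged measure are approximately linear in the disorder.

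Making them exactly linear is a separate problem. Corrections of this kind were studied for $k$-wise independence by Alon, Goldreich, and Mansour [2] and by O'Donnell and Zhao [19]. The duality argument of [19], which we use, removes errors of small Euclidean norm. On its own it solves our problem only for $\beta=O(N^{-1/2})$. Our error need not have small norm. We show instead that it has vanishing correlation with all nonnegative polynomials of degree at most $2p-3$ and mean one.

The method also applies to the nuclear norm of a Gaussian tensor. Its dual, the injective norm, has known sharp asymptotics for real symmetric tensors [3, 22] and for real tensors with independent entries [5, 10]. To our knowledge, the nuclear norm was known only up to constant factors. We show that for $p\ge3$ the duality inequality between the two norms is asymptotically an equality. Exponentially many nearly orthogonal near-maximizers were constructed earlier in [8, 12]. Our result says that near-maximizers are spread so evenly that a multiple of their average reproduces the tensor, up to a small relative error in nuclear norm.

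Section 2 states the results. Section 3 proves them from one spin glass estimate, which is established in Section 4.

## 2 Main results

Fix $p\ge3$ and let $\Sigma_N=\{\pm1\}^N$. We write $\operatorname{Av}$ for the uniform average over $\Sigma_N$, and $\sigma_S=\prod_{i\in S}\sigma_i$. An *edge* is a $p$-element subset of $\{1,\dots,N\}$. There are $D=\binom Np$ edges. Let $g=(g_e)$ be a standard Gaussian vector indexed by edges, and set
$$
\kappa=\Big(\frac{p!}{2N^{p-1}}\Big)^{1/2},\qquad H(\sigma)=\kappa\sum_e g_e\sigma_e .
$$
Note that $\kappa^2D/N\to1/2$. After rescaling, the off-diagonal entries of the spiked tensor in [7] are
$$
T_e=g_e+\beta\kappa u_e, \tag{1}
$$
where $u$ is uniform on $\Sigma_N$ and independent of $g$. We call $(u,T)$ the *Gaussian model*. "With high probability" means with probability tending to one as $N\to\infty$. Constants $C,c>0$ never depend on $N$.

The free energy $F_N(b)=N^{-1}\log\operatorname{Av}\exp(bH)$ converges in probability and in mean to a convex function $F(b)$, given by the Parisi formula [20]. Let $G_g$ be the Gibbs measure proportional to $\exp(bH)$, and let $\langle\cdot\rangle$ be its average. We use the following results of Chen [7, Theorems 1, 2 and 4]. The Appendix checks that they survive the removal of the diagonal entries.

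* **(C1)** $F(b)=b^2/4$ for $0\le b\le\beta_p$, and $F(b)<b^2/4$ for $b>\beta_p$.
* **(C2)** If $\beta<\beta_p$, then $d_{TV}(g,T)\to0$ in the Gaussian model.
* **(C3)** If $b<\beta_p$, the overlap $R=N^{-1}\sum_i\sigma_i\tau_i$ of two Gibbs samples satisfies $\mathbb E\langle R^{2k}\rangle=O(N^{-k})$ for every $k$.

Define
$$
\beta_p^*=2\lim_{b\to\infty}\frac{F(b)}b,\qquad I(\beta)=\sup_{b\ge0}\Big(\frac{b\beta}2-F(b)\Big).
$$
Since $F_N(b)\le b\max H/N\le F_N(b)+\log2$, we have $\max H/N\to\beta_p^*/2$ in probability and in mean. The function $I$ is finite and convex on $(0,\beta_p^*)$, hence continuous there. By (C1), $I(\beta)=\beta^2/4$ for $\beta\le\beta_p$ and $I(\beta)>\beta^2/4$ for $\beta>\beta_p$. The Appendix shows that
$$
1\le\beta_p<\beta_p^*. \tag{2}
$$

**Definition 1.** For $d\ge p$, let $\mathcal M_d(\beta)$ be the random set of probability measures $\mu$ on $\Sigma_N$ such that, for all $1\le|S|\le d$,
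$$
\int\sigma_S\,d\mu=\begin{cases}\beta\kappa g_S,&|S|=p,\\0,&|S|\ne p.\end{cases}
$$

Write $\operatorname{Ent}(\mu)\in[0,N\log2]$ for the relative entropy of $\mu$ with respect to the uniform measure.

**Theorem 1.** *Let $p\ge3$.*

*(i) If $0<\beta<\beta_p^*$, then $\mathcal M_{2p-3}(\beta)$ is nonempty with high probability, and*
$$
\frac1N\min_{\mu\in\mathcal M_{2p-3}(\beta)}\operatorname{Ent}(\mu)\to I(\beta)\quad\text{in probability.}
$$

*(ii) If $\beta>\beta_p^*$, then with high probability no probability measure $\mu$ satisfies $\int\sigma_e\,d\mu=\beta\kappa g_e$ for all edges $e$.*

*(iii) If $\beta>\sqrt{2/p}$, then $\mathcal M_{2p-2}(\beta)$ is empty with high probability. For every $\beta>0$, $\mathcal M_{2p}(\beta)$ is empty with high probability.*

By (2) and (iii), the order $2p-3$ in (i) is optimal. Part (iii) also explains why matrices are different. Its proof applies to $p=2$, where $2p-2=p$. In that case the prescribed moments are infeasible for all $\beta>1$, while $\beta_2^*\approx1.526$. We do not treat $\beta=\beta_p^*$, and we do not determine the thresholds at orders $2p-2$ and $2p-1$.

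**Remark 1.** Consider the convex hull in $\mathbb R^D$ of the vectors $(\sigma_e)_e$. By Theorem 1, its radial function and its support function both equal $(1+o(1))\beta_p^*\sqrt{N/2}$ outside a vanishing fraction of directions. Integration in polar coordinates and Urysohn's inequality then show that this polytope has the volume of a ball of radius $(1+o(1))\beta_p^*\sqrt{N/2}$.

We now return to detection and recovery.

**Definition 2.** A *model with signal $\beta$* is a pair $(u,T)$, with $u$ uniform on $\Sigma_N$ and $T\in\mathbb R^D$ integrable, such that $\mathbb E[T_e\mid u]=\beta\kappa u_e$ for all $e$. Its *distortion* is the expected relative entropy of the conditional law of $T-\mathbb E[T\mid u]$ given $u$, with respect to the law of $g$. The model is *perfectly hidden* if

(a) $T$ has the same law as $g$, and

(b) every set of $p-1$ coordinates of $u$ is independent of $T$.

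Distortion zero characterizes the Gaussian model. Condition (a) is exact indistinguishability. Condition (b) implies that every estimator $\phi(T)\in\Sigma_N$ has mean squared overlap exactly $1/N$ with $u$, the same as a blind guess.

**Theorem 2.** *Let $p\ge3$.*

*(i) If $0<\beta<\beta_p$, then for all large $N$ there is a perfectly hidden model with signal $\beta$ whose joint law is within $o(1)$ of the Gaussian model in total variation.*

*(ii) If $0<\beta<\beta_p^*$, then perfectly hidden models with signal $\beta$ exist for all large $N$. The infimum of their distortions is*
$$
N\big(I(\beta)-\beta^2/4\big)+o(N).
$$

*(iii) If $\beta>\beta_p^*$, then for all large $N$ no model with signal $\beta$ satisfies (a).*

The lower bound in (ii) uses only (a). Thus condition (b) has no additional cost to leading order.

Our last result concerns full tensors, with Euclidean norm $|X|$. The injective norm $\|X\|_{\rm inj}$ is the largest modulus of the inner product of $X$ with a product $x_1\otimes\dots\otimes x_p$ of unit vectors. The nuclear norm $\|X\|_{\rm nuc}$ is the least value of $\sum_i|a_i|$ over all ways of writing $X$ as a combination of such products with coefficients $a_i$. These norms are dual [11], so $|X|^2\le\|X\|_{\rm nuc}\|X\|_{\rm inj}$.

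**Theorem 3.** *Let $p\ge3$. Let $X$ be a standard Gaussian vector in $(\mathbb R^N)^{\otimes p}$, in $(\mathbb C^N)^{\otimes p}$, or in the space of real symmetric $p$-tensors. Then*
$$
\frac{\|X\|_{\rm nuc}\,\|X\|_{\rm inj}}{|X|^2}\to1\quad\text{in probability.}
$$

For $p=2$ the limit is $16/(3\pi)$, by the quarter-circle law. For $p\ge3$, let $E_0(p)$ be the ground state energy of the spherical pure $p$-spin model. Combining Theorem 3 with [3, 22] and [5, 10] gives
$$
\|X\|_{\rm nuc}\sim\frac{N^{p-1/2}}{p!\,E_0(p)}\quad\text{(real symmetric)},\qquad
\|X\|_{\rm nuc}\sim\frac{N^{p-1/2}}{\sqrt p\,E_0(p)}\quad\text{(real independent entries)}.
$$

## 3 Proofs of Theorems 1, 2 and 3

### 3.1 Correction of moments

From now on $d=2p-3$. We identify a measure on $\Sigma_N$ with its density relative to the uniform measure, and we write $\|f\|_r=(\operatorname{Av}|f|^r)^{1/r}$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $d$. A probability density $\mu$ belongs to $\mathcal M_d(\beta)$ exactly when $\Pi\mu=1+\beta H$.

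For $f$ of degree at most $k$, Bonami's inequality [18, Chapter 9] and Hölder's inequality give
$$
\|f\|_r\le(r-1)^{k/2}\|f\|_2\quad(r\ge2),\qquad\|f\|_2\le3^k\|f\|_1. \tag{3}
$$
Let $\mathcal Q$ be the set of polynomials $q$ of degree at most $d$ with $q\ge0$ on $\Sigma_N$ and $\operatorname{Av}q=1$. For $h$ of degree at most $d$ with $\operatorname{Av}h=0$, put
$$
\Gamma(h)=\max_{q\in\mathcal Q}\operatorname{Av}(qh).
$$
The functional $\Gamma$ is nonnegative, subadditive and positively homogeneous. The first lemma is the duality argument of [19].

**Lemma 1.** *We have $\Gamma(h)\le3^d\|h\|_2$. If $\delta>\Gamma(h)$, there is a probability density $\eta$ with $\Pi\eta=1-h/\delta$.*

*Proof.* By (3), $\|q\|_2\le3^d$ for $q\in\mathcal Q$, which proves the first claim. The projections of probability densities form a compact convex set. If $1-h/\delta$ lies outside it, some $f$ of degree at most $d$ satisfies $\operatorname{Av}(f(1-h/\delta))<\min f$. This $f$ is not constant. Normalizing $f-\min f$ gives $q\in\mathcal Q$ with $\operatorname{Av}(qh)>\delta$, a contradiction. ∎

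The next lemma shows that $\Gamma(h)$ can be small even when $\|h\|_2$ is of order one.

**Lemma 2.** *Let $h=\sum_{1\le|S|\le d}r_S\sigma_S$, where $(r_S)$ is a centered Gaussian vector with covariance matrix $V$. For every $L\ge1$,*
$$
\mathbb E\Gamma(h)\le\frac CL\Big((1+\operatorname{tr}V)^{1/2}+\exp(L^2/2)\big(N^{d/2}\operatorname{tr}V^2\big)^{1/2}\Big),
$$
*where $C$ depends only on $d$.*

*Proof.* Let $\mathcal C(\sigma,\tau)=\mathbb Eh(\sigma)h(\tau)$ and $w(\sigma)=(1+\mathcal C(\sigma,\sigma))^{1/2}$. Define a random function $Z$ by
$$
w\exp\Big(-\frac{Lh}w-\frac{L^2(w^2-1)}{2w^2}\Big)=w-Lh+Z.
$$
The left side is positive. Multiplying by $q\in\mathcal Q$ and averaging gives
$$
L\,\Gamma(h)\le3^d\big(\|w\|_2+\|\Pi Z\|_2\big).
$$
Here $\|w\|_2^2=1+\operatorname{tr}V$. With $y=\mathcal C(\sigma,\tau)/(w(\sigma)w(\tau))\in[-1,1]$, a Gaussian computation gives
$$
0\le\mathbb EZ(\sigma)Z(\tau)=w(\sigma)w(\tau)\big(\exp(L^2y)-1-L^2y\big)\le\exp(L^2)\,\mathcal C(\sigma,\tau)^2 .
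$$
The kernel of $\Pi$ is $\sum_{|S|\le d}\sigma_S\tau_S$, whose $L^2$ norm on $\Sigma_N^2$ is at most $CN^{d/2}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\|\Pi Z\|_2^2\le CN^{d/2}\exp(L^2)\|\mathcal C\|_4^2 .
$$
Finally, $\mathcal C$ has degree at most $2d$ on $\Sigma_N^2$, so (3) gives $\|\mathcal C\|_4^2\le C\|\mathcal C\|_2^2=C\operatorname{tr}V^2$. ∎

### 3.2 The averaged Gibbs measure

Let $g'$ be an independent copy of $g$. For $0<s\le1$, set
$$
\rho_g=\mathbb E_{g'}\,G_{sg+\sqrt{1-s^2}\,g'},\qquad a=\frac{s\,\mathbb E\langle H\rangle}{\kappa^2D}.
$$
Let $J_j$ be the projection onto the $j$-th Wiener chaos of $g$. The average over $g'$ multiplies this chaos by $s^j$.

Permutations and sign changes of the coordinates act on $\sigma$ and on $g$. A sign change $\tau\in\Sigma_N$ sends $g_e$ to $\tau_eg_e$. The joint action preserves $H(\sigma)$ and the law of $g$, so the map $g\mapsto\rho_g$ is equivariant.

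**Proposition 1.** *Assume either that $s<1$ is fixed and $b=b_N\ge0$ is bounded, or that $s=1$ and $b<\beta_p$ is fixed. There are an invariant measurable function $\delta=\delta(g)>0$ with $\mathbb E\delta\to0$ and an equivariant measurable family of probability densities $\eta_g$ such that, for every $g$,*
$$
\mu_g:=\frac{\rho_g+\delta\eta_g}{1+\delta}\in\mathcal M_d\Big(\frac a{1+\delta}\Big).
$$

*Proof.* Put $h=\Pi\rho_g-1-aH$ and $\delta=\Gamma(h)+1/N$. Among the densities supplied by Lemma 1, let $\eta_g$ be the one of least $L^2$ norm. This choice is unique, measurable and equivariant. It gives $\Pi\mu_g=1+aH/(1+\delta)$. It remains to prove that $\mathbb E\Gamma(h)\to0$.

**Step 1: Expansion.** For a tuple $\mathbf x=(x_1,\dots,x_j)$ of edges, let $\Delta\mathbf x$ be their symmetric difference. In terms of Wick products [14],
$$
J_j\langle\sigma_S\rangle=\frac1{j!}\sum_{\mathbf x}c_S(\mathbf x)\,{:}g_{x_1}\cdots g_{x_j}{:}\,,\qquad c_S(\mathbf x)=\mathbb E\,\partial_{g_{x_1}}\cdots\partial_{g_{x_j}}\langle\sigma_S\rangle .
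$$
The derivative is $(b\kappa)^j$ times a joint cumulant of $\pm1$-valued variables. Hence $|c_S(\mathbf x)|\le C\kappa^j$ for $j\le3$. A sign change $\tau$ shows that $c_S(\mathbf x)=\tau_S\tau_{\Delta\mathbf x}c_S(\mathbf x)$. Therefore $c_S(\mathbf x)=0$ unless $S=\Delta\mathbf x$, and we write $c(\mathbf x)$ for the remaining coefficient.

In particular, the zeroth chaos of $\rho_g$ is $1$. By permutation symmetry, $c(e)=\mathbb Eg_e\langle\sigma_e\rangle=\mathbb E\langle H\rangle/(\kappa D)$, so its first chaos is $aH$. Thus $h=h_2+h_3+h_{\ge4}$, where
$$
h_j=\frac{s^j}{j!}\sum_{\mathbf x\in\mathcal T_j}c(\mathbf x)\,{:}g_{x_1}\cdots g_{x_j}{:}\;\sigma_{\Delta\mathbf x},\qquad\mathcal T_j=\{\mathbf x:1\le|\Delta\mathbf x|\le d\}.
$$
Proposition 2(ii) in Section 4, with $t=s^2$, gives $\mathbb E\|h_{\ge4}\|_2^2\le CN^{5/2-p}$. By Lemma 1, $\mathbb E\Gamma(h_{\ge4})\to0$.

**Step 2: Decoupling.** Let $j\in\{2,3\}$ and write $g=(g^1+\dots+g^j)/\sqrt j$ with independent standard Gaussian vectors $g^l$. The conditional expectation of a Wick product given $g$ is the Wick product of the conditional expectations [14, Chapter 4]. Hence
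$$
{:}g_{x_1}\cdots g_{x_j}{:}=j^{j/2}\,\mathbb E\big[g^1_{x_1}\cdots g^j_{x_j}\mid g\big].
$$
By Jensen's inequality, it suffices to prove $\mathbb E\Gamma(\tilde h_j)\to0$ for
$$
\tilde h_j=\sum_{\mathbf x\in\mathcal T_j}c(\mathbf x)\,g^1_{x_1}\cdots g^j_{x_j}\,\sigma_{\Delta\mathbf x}.
$$
A tuple $\mathbf x$ covers at most $(jp+|\Delta\mathbf x|)/2$ vertices. For $j=2$ the number $|\Delta\mathbf x|$ is even, hence at most $2p-4$. This gives
$$
\kappa^4|\mathcal T_2|\le C,\qquad\kappa^6|\mathcal T_3|\le CN^{(3-p)/2}. \tag{4}
$$
Since $\mathbb E\|\tilde h_j\|_2^2\le C\kappa^{2j}|\mathcal T_j|$, Lemma 1 settles the case $j=3$, $p\ge4$. The remaining cases are $j=2$ and $j=p=3$.

Call a vertex *private* in $\mathbf x$ if it lies in $x_l$ for exactly one position $l$. Split $\mathcal T_j$ into $j$ classes according to the first position whose edge has the most private vertices. By subadditivity and relabeling, it suffices to treat the sum over a class $\mathcal T$ in which position $j$ has the most. Given $g^1,\dots,g^{j-1}$, this sum is Gaussian. Its coefficients have covariance $V=AA^{\mathsf T}$, where
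$$
A_{S,e}=\sum_{\mathbf x\in\mathcal T:\ \Delta\mathbf x=S,\ x_j=e}c(\mathbf x)\prod_{l<j}g^l_{x_l}.
$$
By (4), $\mathbb E\operatorname{tr}V\le C$. We claim that
$$
\mathbb E\operatorname{tr}V^2\le CN^{1-p}. \tag{5}
$$
Assuming this, $N^{d/2}\,\mathbb E\operatorname{tr}V^2\le CN^{-1/2}$. Apply Lemma 2 conditionally and take expectations. Letting $N\to\infty$ and then $L\to\infty$ completes the proof.

**Step 3: Proof of (5).** Expand $\operatorname{tr}V^2=\sum A_{S,e}A_{S,e'}A_{S',e}A_{S',e'}$. Its terms are indexed by $\mathbf x,\mathbf x',\mathbf y,\mathbf y'\in\mathcal T$ with
$$
\Delta\mathbf x=\Delta\mathbf x',\qquad\Delta\mathbf y=\Delta\mathbf y',\qquad x_j=y_j,\qquad x'_j=y'_j .
$$
Wick's formula matches the four edges at each position $l<j$ into two equal pairs. For each choice of matchings, an admissible quadruple contributes at most $C\kappa^{4j}$. Call a position $l<j$ *parallel* if its matching is $x_l=x'_l$, $y_l=y'_l$.

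Suppose that all positions $l<j$ are parallel. Then $\mathbf x=\mathbf x'$ and $\mathbf y=\mathbf y'$. By permutation symmetry, $|\mathcal T_j|^2/D$ pairs of tuples in $\mathcal T_j$ share their last edge. By (4), the total contribution is $O(N^{-p})$.

Otherwise, list one edge from each matched pair, together with $x_j$ and $x_j'$. This gives $2j$ edges, counted with multiplicity. Let $n_1$ be the number of vertices covered exactly once by the list. The list covers at most $jp+n_1/2$ vertices.

A listed edge that does not come from a parallel position is used by exactly one of $\mathbf x,\mathbf x'$. It cannot contain a vertex covered once, because $\Delta\mathbf x=\Delta\mathbf x'$. So every such vertex is a private vertex of $\mathbf x$ or $\mathbf y$ at a parallel position.

If $j=2$, there is no parallel position. Then $n_1=0$, and the contribution is $O(\kappa^8N^{2p})=O(N^{4-2p})$.

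If $j=p=3$, there is at most one parallel position. A tuple in $\mathcal T$ has at most $d=3$ private vertices, and its last edge has the most. Each other edge therefore has at most one. Thus $n_1\le2$, and the contribution is $O(\kappa^{12}N^{10})=O(N^{-2})$.

All three bounds are $O(N^{1-p})$. ∎

### 3.3 Proof of Theorem 1

Every probability measure with the prescribed moments of order $p$ satisfies
$$
\frac1N\int H\,d\mu=\frac{\beta\kappa^2|g|^2}N, \tag{6}
$$
and the right side tends to $\beta/2$ in probability.

**Proof of Theorem 1(i).** Fix $\beta'\in(\beta,\beta_p^*)$ and $s\in(\beta/\beta',1)$. Choose $B$ with $F(B)/B>\beta'/2$. As a function of $b$, the energy $\mathbb E\langle H\rangle$ is continuous and vanishes at $0$. By convexity, it is at least $N\mathbb EF_N(B)/B$ at $b=B$. So for large $N$ there is $b_N\in[0,B]$ with $\mathbb E\langle H\rangle=\beta'\kappa^2D$.

Apply Proposition 1 with these parameters. Then $a=s\beta'>\beta$, so $a/(1+\delta)\ge\beta$ with high probability. On this event, a mixture of $\mu_g$ and the uniform measure belongs to $\mathcal M_d(\beta)$. Its relative entropy is at most $\operatorname{Ent}(\mu_g)$.

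The convex functions $\mathbb EF_N$ converge uniformly on $[0,B]$. By convexity of $\operatorname{Ent}$,
$$
\begin{aligned}
\mathbb E\operatorname{Ent}(\mu_g)&\le\mathbb E\operatorname{Ent}(G_g)+N(\log2)\,\mathbb E\delta\\
&=b_N\beta'\kappa^2D-N\mathbb EF_N(b_N)+o(N)\le NI(\beta')+o(N).
\end{aligned} \tag{7}
$$
Let $Y_N\in[0,\log2]$ be the normalized minimum in the theorem, set to zero if $\mathcal M_d(\beta)$ is empty. Letting $\beta'\downarrow\beta$ gives $\limsup\mathbb EY_N\le I(\beta)$.

Conversely, the Gibbs variational principle gives
$$
\operatorname{Ent}(\mu)\ge b\int H\,d\mu-NF_N(b)\quad\text{for all }b\ge0. \tag{8}
$$
Together with (6), this shows that $Y_N\ge I(\beta)-\varepsilon$ with high probability, for every $\varepsilon>0$. The two bounds imply that $Y_N\to I(\beta)$ in probability. ∎

**Proof of Theorem 1(ii).** The left side of (6) is at most $\max H/N$, which tends to $\beta_p^*/2$. ∎

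**Proof of Theorem 1(iii).** Let $U=\kappa\sum_{e\ni1}g_e\sigma_e$. Then $\|U\|_2^2\to p/2$ in probability. The polynomial $U^2$ does not involve $\sigma_1$ and has degree at most $2p-2$. If $\mu\in\mathcal M_{2p-2}(\beta)$, the inequality $(\int U\,d\mu)^2\le\int U^2d\mu$ becomes
$$
\beta^2\|U\|_2^4\le\|U\|_2^2+\beta\operatorname{Av}\big(U^2(H-U)\big).
$$
Given $U$, the last average is a centered Gaussian variable of variance at most $\kappa^2\|U\|_4^4\le C\kappa^2\|U\|_2^4$. It therefore tends to zero in probability. The inequality fails with high probability when $\beta^2>2/p$.

If $\mu\in\mathcal M_{2p}(\beta)$, the same inequality for $H$, together with (3), gives $\beta^2\|H\|_2^4\le\|H\|_2^2+C\beta\|H\|_2^3$. This fails with high probability because $\|H\|_2^2/N\to1/2$. ∎

### 3.4 Proof of Theorem 2

Take $\mu_g$ from Proposition 1, set $T=g$, and sample $u$ from $\mu_g$. The joint law is invariant under permutations and sign changes. Hence $u$ is uniform, and $\mathbb E[T_eu_e\mid u]$ depends neither on $u$ nor on $e$. So $(u,T)$ is a model with signal
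$$
\kappa^{-1}\mathbb E[T_eu_e]=a\,\mathbb E\frac{g_e^2}{1+\delta}=a+o(1). \tag{9}
$$
It is perfectly hidden, because all moments of $\mu_g$ of orders $1,\dots,p-1$ vanish for every $g$.

A mixture of perfectly hidden models is perfectly hidden, and its signal is the corresponding average of their signals. The model with $u$ independent of $T=g$ is perfectly hidden with signal zero.

**Proof of Theorem 2(ii) and (iii).** In any model with signal $\beta$ satisfying (a), we may write $T=g$. Let $\mathrm{MI}$ be the mutual information of $u$ and $T$. Computing it by conditioning on $T$, and then by conditioning on $u$, gives
$$
\mathrm{MI}=\mathbb E\operatorname{Ent}\big(\mathrm{Law}(u\mid T)\big)=\text{distortion}+\tfrac12\beta^2\kappa^2D. \tag{10}
$$
Also $\mathbb EH(u)=\beta\kappa^2D$. This is at most $\mathbb E\max H$, which proves (iii). Taking expectations in (8) gives $\liminf\mathrm{MI}/N\ge I(\beta)$, which is the lower bound in (ii).

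For the upper bound, use the parameters from the proof of Theorem 1(i). By (9), the signal exceeds $\beta$ for large $N$. Mixing with the independent model reduces it to exactly $\beta$. By (7) and convexity, $\mathrm{MI}\le NI(\beta')+o(N)$. Now use (10) and let $\beta'\downarrow\beta$. ∎

**Proof of Theorem 2(i).** Use Proposition 1 with $s=1$ and $b=\beta$. By (C1) and convexity, $a\to2F'(\beta)=\beta$. In the Gaussian model, the conditional law of $u$ given $T$ is $G_T$. The total variation distance between the two joint laws is therefore at most $d_{TV}(g,T)+\mathbb E\delta$, with $T$ as in (1). This tends to zero by (C2).

By (9), our model has signal $\beta+o(1)$. To make it exactly $\beta$, mix in with weight $o(1)$ either the independent model or a model from (ii) with a fixed larger signal. ∎

### 3.5 Proof of Theorem 3

In this subsection $g$ denotes the tensor $X$. We regard the tensor space $\mathcal H$ as a real Euclidean space, of dimension $n$. Splitting a tensor into its $N^{p-1}$ fibers gives
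$$
\|Y\|_{\rm nuc}\le N^{(p-1)/2}|Y|. \tag{11}
$$
A single fiber shows that $\mathbb E\|g\|_{\rm inj}\ge c\sqrt N$. By Gaussian concentration, $\|g\|_{\rm inj}/\mathbb E\|g\|_{\rm inj}\to1$ and $|g|^2/n\to1$ in probability.

In the two nonsymmetric cases, let $v=x_1\otimes\dots\otimes x_p$ with independent uniform unit vectors $x_i$. In the symmetric case, let $v=\pm x^{\otimes p}$ with a uniform sign and a uniform unit vector $x$. Denote the law of $v$ by $\pi$. It is invariant under $O(N)^p$, $U(N)^p$, or $\{\pm1\}\times O(N)$, respectively, and it has mean zero. In all cases $\max_v g\cdot v=\|g\|_{\rm inj}$. For symmetric tensors this is Banach's theorem; see [11].

Let $\langle\cdot\rangle$ be the Gibbs average with weight $\exp(\lambda\,g\cdot v)$ relative to $\pi$, where $\lambda=B\sqrt N$. The zeroth chaos of $\langle v\rangle$ vanishes. Its first chaos is $Ag$, where
$$
A=\lambda\,\mathbb E\big[\langle v\otimes v\rangle-\langle v\rangle\otimes\langle v\rangle\big],\qquad\operatorname{tr}A=\mathbb E\langle g\cdot v\rangle .
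$$
Fix $s\in(0,1)$ and average the Gibbs measure as in Section 3.2. The barycenter $m$ of the averaged measure satisfies $\|m\|_{\rm nuc}\le1$. Proposition 2(i) and (11) give
$$
\mathbb E\|m-sAg\|_{\rm nuc}^2\le CN^{p-1}N^{2-3p/2}\to0. \tag{12}
$$

The symmetric operator $A$ commutes with the group. In the nonsymmetric cases the action is irreducible, so $A=\alpha\,\mathrm{Id}$ for some $\alpha\ge0$.

In the symmetric case, write $\mathcal H=\mathcal H_0\oplus\mathcal H_1$. Here $\mathcal H_0$ is the irreducible space of traceless tensors, and $\mathcal H_1$ consists of the symmetrizations $Y=\operatorname{Sym}(\mathrm{Id}_N\otimes M)$ with $M$ a symmetric $(p-2)$-tensor. For large $N$, $\dim\mathcal H_1=O(N^{p-2})$ is smaller than $\dim\mathcal H_0$. So $A$ preserves both spaces and equals a scalar $\alpha\geq0$ on $\mathcal H_0$.

Since $0\le A\le\lambda\int v\otimes v\,d\pi$, we have $\|A\|_{HS}^2\le\lambda^2\iint(v\cdot v')^2d\pi\,d\pi=O(N^{1-p})$. The operator $A'=A-\alpha\,\mathrm{Id}$ has range in $\mathcal H_1$ and satisfies $\|A'\|_{HS}\le2\|A\|_{HS}$. In particular, $\operatorname{tr}A'=O(N^{-1/2})$. For $Y$ as above,
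$$
\|Y\|_{\rm nuc}\le N\cdot N^{(p-3)/2}|M|,\qquad|Y|^2\ge\binom p2^{-1}N|M|^2 .
$$
The second bound holds because $|Y|^2$ is an average of $\binom p2$ terms, one equal to $N|M|^2$ and the others equal to $|M|^2$ or $|\operatorname{tr}M|^2$. Hence $\mathbb E\|A'g\|_{\rm nuc}\le CN^{(p-2)/2}\|A'\|_{HS}\to0$.

In all three cases, (12) now gives
$$
s\alpha\|g\|_{\rm nuc}\le1+o(1)\ \text{ in probability},\qquad\alpha n=\mathbb E\langle g\cdot v\rangle+o(1). \tag{13}
$$
Fix $0<\varepsilon<1/(2p)$. Moving each factor of a maximizer by at most $\varepsilon$ leaves $g\cdot v\ge(1-p\varepsilon)\|g\|_{\rm inj}$. The resulting set has $\pi$-measure at least $\exp(-C_\varepsilon N)$. By convexity,
$$
\langle g\cdot v\rangle\ge\frac1\lambda\log\int\exp(\lambda\,g\cdot v)\,d\pi\ge(1-p\varepsilon)\|g\|_{\rm inj}-\frac{C_\varepsilon\sqrt N}B .
$$
For large fixed $B$ and all large $N$, it follows that $\alpha n\ge(1-2p\varepsilon)\mathbb E\|g\|_{\rm inj}$. By (13), the ratio in the theorem is at most $(s(1-2p\varepsilon))^{-1}+o(1)$ in probability. It is at least one by duality. Let $s\uparrow1$ and $\varepsilon\downarrow0$. ∎

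## 4 The pure $p$-spin model

### 4.1 Behavior under a perturbation of the disorder

We treat the hypercube and the spheres together. Suppose that a compact group acts transitively on a compact space $\mathcal X$, with invariant probability measure $\pi$, and orthogonally on a Euclidean space $\mathcal H$. Let $v$ be a continuous equivariant map from $\mathcal X$ to the unit sphere of $\mathcal H$. Put $K(\sigma,\tau)=v(\sigma)\cdot v(\tau)$ and assume that
$$
\iint K^{2k}\,d\pi\,d\pi\le\Big(\frac{2pk}N\Big)^{pk}\quad\text{for all integers }k\ge1. \tag{14}
$$
For the hypercube, take $v(\sigma)=D^{-1/2}(\sigma_e)_e$. Then (14) follows from (3) and $D\ge(N/p)^p$. For the three examples of Section 3.5, it follows from the bound $\mathbb E|z|^{2m}\le(2m/N)^m$ for a coordinate $z$ of a uniform real or complex unit vector.

Let $g$ be standard Gaussian in $\mathcal H$. Let $G_g$ have density proportional to $\exp(\lambda\,g\cdot v)$ relative to $\pi$, where $0\le\lambda\le B\sqrt N$. On the hypercube, $\lambda=b\kappa\sqrt D$ recovers the Gibbs measure of Section 2.

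For $t\in[0,1]$, put $g^t=tg+\sqrt{1-t^2}\,g'$. Given the disorder, sample $\sigma^1,\sigma^2,\dots$ from $G_g$ and $\tau^1,\tau^2,\dots$ from $G_{g^t}$, independently. Let $\nu_t$ denote the expectation over both the samples and the disorder. Write $K_{i,j}=K(\sigma^i,\tau^j)$ and $K=K_{1,1}$.

**Theorem 4.** *Assume $p\ge3$ and (14). For every $t\in[0,1)$ there is a constant $C$, depending only on $p,B,t$, such that*
$$
\nu_t(K^{2k})\le\Big(\frac{Ck}N\Big)^{pk}\quad\text{for all integers }k\ge1 .
$$

There is no restriction on the temperature. The consequence used in Section 3 is the following.

**Proposition 2.** *(i) Under the assumptions of Theorem 4, for fixed $t<1$,*
$$
\sum_{j\ge2}t^j\,\mathbb E|J_j\langle v\rangle|^2\le CN^{2-3p/2}.
$$
*(ii) On the hypercube, assume either that $t<1$ is fixed and $b$ is bounded, or that $t=1$ and $b<\beta_p$ is fixed. Then*
$$
\sum_{j\ge4}t^j\sum_{1\le|S|\le2p-3}\mathbb E\big(J_j\langle\sigma_S\rangle\big)^2\le CN^{5/2-p}.
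$$

Both proofs use two standard identities. If $f(\sigma,\tau)=\Phi(\sigma)\cdot\Phi(\tau)$ for a bounded vector-valued function $\Phi$, the chaos expansion gives
$$
\nu_t(f)=\sum_{j\ge0}t^j\,\mathbb E|J_j\langle\Phi\rangle|^2 . \tag{15}
$$
If $f$ is a bounded function of $(\sigma^i,\tau^i)_{i\le n}$, Gaussian integration by parts gives
$$
\frac d{dt}\nu_t(f)=\lambda^2\nu_t(fQ_n),\qquad Q_n=\sum_{i,j\le n}K_{i,j}-n\sum_{i\le n}(K_{i,n+1}+K_{n+1,i})+n^2K_{n+1,n+1}. \tag{16}
$$
All the variables $K_{i,j}$ have the same law under $\nu_t$.

### 4.2 Proof of Theorem 4

Put $M_k(t)=\nu_t(K^{2k})$. Apply (15) with $\Phi=v^{\otimes2k}$. It shows that $M_k$ is a power series with nonnegative coefficients whose sum is at most one. So $M_k$ is nondecreasing, and Hölder's inequality gives, as in [6],
$$
M_k(t^{3/4})\le M_k(t)^{3/4}. \tag{17}
$$
By invariance, $\mathbb EG_g=\pi$. Thus $M_k(0)$ is the left side of (14).

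**Step 1: Small $t$.** Let $Y=|K|^{2/p}$, so that $|K|\le Y$. By (14) and Hölder's inequality, $\nu_0(Y^m)\le(2pm/N)^m$ for all integers $m\ge1$. Hence $\nu_0(\exp(\theta NY))\le2$ for $\theta=1/(12p)$.

For $r\ge0$, expanding the exponential and using Hölder's inequality gives
$$
\nu_t\big(|Q_1|\exp(rY)\big)\le4\nu_t\big(Y\exp(rY)\big).
$$
By (16), the function $t\mapsto\nu_t(\exp((\theta-4B^2t)NY))$ is nonincreasing while $4B^2t\le\theta$. At $t_0=\min(1/2,\theta/(8B^2))$ we obtain
$$
M_k(t_0)=\nu_{t_0}(Y^{pk})\le2\,(pk)!\,\Big(\frac2{\theta N}\Big)^{pk}.
$$
This proves the theorem at $t_0$.

**Step 2: From $t$ to $t^{3/4}$.** Suppose that the theorem holds at $t$ with constant $C_0$. Let $t'\le t^{3/4}$ and $0<x\le1$, and put $y=x^{8/(3p)}$. By (17) and Markov's inequality, for every integer $m\ge1$,
$$
\nu_{t'}(|K|>x)\le\Big(\frac{C_0m}{Ny}\Big)^{3pm/4}.
$$
Since $p\ge3$, we have $y\ge x^{8/9}$. Taking $m=\lfloor Ny/(3C_0)\rfloor$ gives
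$$
\nu_{t'}(|K|>x)\le3\exp(-cNx^{8/9}), \tag{18}
$$
a bound that is trivial if $m=0$.

Let $k\le N$. By (16) and Hölder's inequality, $M_k'(t')\le4B^2N\nu_{t'}(|K|^{2k+1})$. Split this expectation at $|K|=k/N$ and use (18):
$$
M_k'(t')\le4B^2k\,M_k(t')+12B^2N\exp\big(-ck(N/k)^{1/9}\big).
$$
For $z\ge1$ we have $\exp(-cz^{1/9})\le Cz^{-p-1}$. Also $N(k/N)^k\le k\le2^k$. So the last term is at most $(Ck/N)^{pk}$, with $C$ independent of $k$. Gronwall's inequality yields
$$
M_k(t^{3/4})\le\exp(4B^2k)\Big(M_k(0)+(Ck/N)^{pk}\Big)\le(C'k/N)^{pk}.
$$
For $k>N$ the same bound follows from $|K|\le1$.

Iterating Step 2 from $t_0$ produces a sequence that increases to one. Any fixed $t<1$ is passed after finitely many steps, and the monotonicity of $M_k$ completes the proof. ∎

### 4.3 Proof of Proposition 2

Let $f$ and $\Phi$ be as in (15), and fix $n\ge1$. The tail of that series from the index $n$ is at most its $n$-th derivative. This also holds at $t=1$, by monotone convergence. Iterating (16) and using Hölder's inequality, we get
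$$
\sum_{j\ge n}t^j\,\mathbb E|J_j\langle\Phi\rangle|^2\le\lambda^{2n}\nu_t(fQ_1\cdots Q_n)\le CN^n\,\nu_t(f^2)^{1/2}\,\nu_t(K^{2n})^{1/2}. \tag{19}
$$
Part (i) follows from Theorem 4 with $\Phi=v$ and $n=2$.

For (ii), put $P_k=\sum_{|S|=k}\sigma_S\tau_S$ and $z=P_1/\sqrt N$. These polynomials satisfy
$$
(k+1)P_{k+1}=P_1P_k-(N-k+1)P_{k-1}.
$$
So $k!N^{-k/2}P_k$ is a monic polynomial of degree $k$ in $z$, with coefficients bounded uniformly in $N$. Since $K=P_p/D$, the variable $z$ has bounded moments of all orders under $\nu_t$ if and only if $N^{p/2}K$ does. Both therefore have this property, by Theorem 4 when $t<1$ and by (C3) when $t=1$.

Take $\Phi=(\sigma_S)_{1\le|S|\le d}$. Then $f=P_1+\dots+P_d$ and $\nu_t(f^2)\le CN^d$. With $n=4$, the right side of (19) is at most $CN^{4+d/2-2p}=CN^{5/2-p}$. ∎

## Appendix

**Removing the diagonal entries.** The Hamiltonian in the free energy of [7] is $H+H'$. Here $H'$ collects the terms with a repeated index. It is a centered Gaussian process, independent of $H$, with variance at most $C$. By Jensen's inequality, adding $H'$ changes $\mathbb EF_N(b)$ by $O(1/N)$. Together with Gaussian concentration, this gives the same limit $F$, and hence (C1). Discarding entries cannot increase total variation, which gives (C2).

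For (C3), let $f\ge0$ be a function of two samples. Its Gibbs average for $H+H'$, averaged over $H'$, is
$$
\Big\langle f\;\mathbb E_{H'}\frac{\exp(bH'(\sigma)+bH'(\tau))}{\langle\exp(bH')\rangle^2}\Big\rangle
\ge\langle f\rangle\exp\big(-2\,\mathbb E_{H'}\log\langle\exp(bH')\rangle\big)\ge\langle f\rangle\exp(-Cb^2).
$$
So the moment bounds of [7] for $H+H'$ imply those for $H$.

**Proof of (2).** Since $R^p\le R^2$, with equality at $R=1$, Gaussian comparison shows that $F$ is at least the Sherrington–Kirkpatrick free energy. The latter equals $b^2/4$ for $b\le1$ [1]. Hence $\beta_p\ge1$.

Now let $\beta<\beta_p$, and put $H^T(x)=\kappa\sum_eT_ex_e$ in the Gaussian model. The law of $\max H^T$ given $u$ does not depend on $u$, so take $u=\mathbf 1$. By multilinearity, the maximum over $\Sigma_N$ equals the maximum over $[-1,1]^N$.

The supremum over this cube of the operator norm of $\nabla^2H^T$ has expectation at most $C$, uniformly in $\beta<\beta_p$. Indeed, the Gaussian array has expected injective norm $O(\sqrt N)$ by a net argument, and the spike contributes entries of size $O(1/N)$ to the Hessian.

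Put $x_i=1-\varepsilon$ if $\partial_iH^T(\mathbf 1)<0$, and $x_i=1$ otherwise. Taylor's formula gives
$$
\mathbb E\max H^T\ge\beta\kappa^2D+\varepsilon N\,\mathbb E\big(\partial_1H^T(\mathbf 1)\big)_--C\varepsilon^2N .
$$
The derivative is Gaussian, with mean tending to $p\beta/2$ and variance tending to $p/2$. For a small fixed $\varepsilon$, we obtain $\liminf\mathbb E\max H^T/N\ge\beta/2+c$, with $c>0$ independent of $\beta<\beta_p$. Gaussian concentration and (C2) transfer this bound to $\max H$. Thus $\beta_p^*\ge\beta+2c$, and letting $\beta\uparrow\beta_p$ finishes the proof. ∎
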